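\documentclass[twoside,english]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{babel}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Td}{\mathbb{T}^{d}}
\newcommand{\QT}{\overline{Q_{T}}}
\newcommand{\mm}{\mathfrak{m}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\jp}{\langle p\rangle}
\newcommand{\bpsi}{\bar{\psi}}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\sym}{sym}

\begin{document}
\title{\textbf{A two-point proof of classical solvability for local
first-order extended mean field games}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
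We give a short proof of Mu\~noz's theorem on the existence and uniqueness
of classical solutions to local, first order extended mean field games on
the torus. As in that theorem, the data are $C^{4}$ and satisfy power-type
growth conditions, the initial density is positive, the system and the
terminal cost are strictly monotone, and the Hamiltonian blows up as the
density vanishes. The original proof rests on a long Bernstein computation
for the elliptic equation satisfied by the value function. We replace it by
a comparison of the value function at two points, in the manner of Ishii and
Lions. A single argument covers all the growth regimes of the theorem, and
it removes one of the restrictions on the growth exponents.
\end{abstract}

\noindent\textit{\small MSC: 35Q89, 35B45, 35B65, 35J66.}

\noindent\textit{\small Keywords: mean field games; quasilinear elliptic
equations; doubling of variables; gradient estimates; method of continuity.}

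\tableofcontents

\section{Introduction}

The purpose of this paper is to simplify the proof of classical solvability
for the extended mean field games system
\begin{equation}
\tag{EMFG}\label{emfg}
\begin{cases}
-u_{t}+H(x,D_{x}u,m)=0 & \text{in }Q_{T}=\Td\times(0,T),\\
m_{t}-\dv_{x}\big(B(x,D_{x}u,m)\big)=0 & \text{in }Q_{T},\\
m(x,0)=m_{0}(x),\quad u(x,T)=g(x,m(x,T)) & \text{on }\Td.
\end{cases}
\end{equation}
The unknowns are the value function $u$ and the density $m>0$. The
Hamiltonian $H$ decreases with $m$, and the terminal cost $g$ increases
with $m$.

Mean field games (MFG) go back to Lasry and Lions \cite{LL} and to Huang,
Malham\'e and Caines \cite{HMC}. In the standard theory $B=mD_{p}H$. The
formulation with a general flux $B$ is due to Lions and Souganidis
\cite{LS}, who proved uniqueness under the monotonicity condition
\begin{equation}\label{strict}
-4H_{m}D_{p}B>(B_{m}-D_{p}H)\otimes(B_{m}-D_{p}H).
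\end{equation}

We recall what is known about existence. Weak solutions of first order
systems have been constructed by variational methods \cite{CG} and, more
recently, by monotone operator methods \cite{GU}. The classical theory starts
from Lions' observation \cite{Lions} that eliminating $m$ leaves a
quasilinear elliptic equation for $u$ in space-time. Mu\~noz used this
equation to obtain smooth solutions when $H\to+\infty$ as $m\to0^{+}$, first
for separated Hamiltonians \cite{M22} and then for \eqref{emfg} \cite{M23}.
Related results concern the planning problem \cite{P}, Riemannian manifolds
\cite{BP}, and dimension one \cite{MM}. The central step in this approach is
a gradient bound, which these works obtain by Bernstein's method.

We prove the following statement, which contains the main result of
\cite{M23}. Its hypotheses are listed in Section \ref{sec:ass}, and
Remark \ref{rem:compare} compares them with the original ones.

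\begin{thm}\label{thm:main}
Let $0<\alpha<1$. Under assumptions \textup{(M)}, \textup{(H)},
\textup{(B)}, \textup{(G)} and \textup{(E)}, system \eqref{emfg} has exactly
one classical solution, and
$(u,m)\in C^{3,\alpha}(\QT)\times C^{2,\alpha}(\QT)$.
\end{thm}

Roughly, the assumptions say that for large $|p|$
\[
D_{pp}^{2}H\sim\psi(m)|p|^{\gamma-2},\qquad
-mH_{m}\gtrsim\psi(m)|p|^{\gamma_{1}},\qquad
|D_{x}H|\lesssim\psi(m)|p|^{\gamma_{2}},
\]
with $\gamma>1$, $0\le\gamma_{1}\le\gamma$ and $\gamma_{2}\le\gamma_{1}$, and
that $B$ grows like $mD_{p}H$. The case $\gamma_{1}=0$ corresponds to separated
Hamiltonians, and $\gamma_{1}=\gamma$ to congestion. In \cite{M23} it is also
required that $\gamma_{2}<2\gamma_{1}-\gamma+2$. We do not need this, and so
we take $\gamma_{2}=\gamma_{1}$ throughout.

Let us describe the method. The Bernstein argument of \cite{M23} applies the
linearized equation to a function of $u$ and $D_{x}u$. This produces a long
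list of terms involving $D^{2}u$, which are absorbed one by one, separately
for $\gamma_{1}=\gamma$ and for $\gamma_{1}<\gamma$. We instead set
$K=\|D_{x}u\|_{\infty}$ and maximize
\begin{equation}\label{twopoint}
w(x,t)-w(y,t)-\tfrac{1}{2}\log(1+K|x-y|),\qquad
w=\frac{1-e^{-\epsilon u}}{\epsilon},
\end{equation}
where $\epsilon$ is a negative power of $K$. At an interior maximum the
gradients of $u$ at the two points almost agree, hence so do the coefficients
of the equation, and the concavity of the logarithm bounds $K$. The
exponential change of unknown excludes a maximum at $t=0$. The remaining
regularity is deduced from the linear theory alone, by keeping the equation
in divergence form.

The two-point method is due to Ishii and Lions \cite{IL}. It is the analytic
counterpart of the reflection coupling of Lindvall and Rogers \cite{LR}, and
the linear algebra we use is standard in that setting; see Porretta and
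Priola \cite{PP}. From \cite{M22,M23} we take the barrier for $u$, the maximum
principle for $u_{t}$, the homotopy, and the idea that the superlinearity of
$H$ and the monotonicity of $g$ give the right signs on the boundary. These
steps are short and are proved again here. Our contribution is the gradient
estimate based on \eqref{twopoint}. The only results quoted without proof are
textbook facts on linear elliptic equations.

\subsection*{Notation}

We write $Du=(D_{x}u,u_{t})$, $q=(p,s)\in\R^{d}\times\R$ and $\jp=1+|p|$. The
symbol $\dv$ denotes the divergence in $(x,t)$, and $e_{1},e_{2},\dots$ is the
standard basis. Functions on $\Td$ are identified with periodic functions on
$\R^{d}$. For a matrix $X$, $\sym X$ is its symmetric part and $|X|$ its
Frobenius norm. Matrix inequalities are inequalities of quadratic forms. The
letters $c,C$ denote positive constants that depend on the data but not on the
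solution. We write $a\lesssim b$ for $a\le Cb$, and $a\approx b$ for
$a\lesssim b\lesssim a$.

\section{Assumptions}\label{sec:ass}

Fix constants $C_{0}>0$, $\gamma>1$ and $0\le\gamma_{1}\le\gamma$, and
continuous functions $\overline{C},\psi:(0,\infty)\to(0,\infty)$, with $\psi$
non-increasing. Unless otherwise stated, the conditions below hold for all
$(x,p,m)\in\Td\times\R^{d}\times(0,\infty)$.

\begin{itemize}
\item[(M)] (The initial density) $m_{0}\in C^{4}(\Td)$ is a strictly positive
probability density.

\item[(H)] (The Hamiltonian) $H$ is of class $C^{4}$, $H_{m}<0$, and
\begin{gather}
\tag{H1}\label{H1}
C_{0}^{-1}\psi(m)\jp^{\gamma-2}I\le D_{pp}^{2}H\le C_{0}\psi(m)\jp^{\gamma-2}I,\\
\tag{H2}\label{H2}
|D_{p}H|\le C_{0}\psi(m)\jp^{\gamma-1},\\
\tag{HM1}\label{HM1}
C_{0}^{-1}\psi(m)|p|^{\gamma_{1}}\le m|H_{m}|
\le C_{0}\psi(m)|p|^{\gamma_{1}}+\overline{C}(m),\\
\tag{HM2}\label{HM2}
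m|H_{mm}|\le C_{0}|H_{m}|,\\
\tag{HX1}\label{HX1}
|D_{x}H|,\ \ \jp|D_{xp}^{2}H|,\ \ m|D_{x}H_{m}|\ \le\ C_{0}\psi(m)\jp^{\gamma_{1}},\\
\tag{HX2}\label{HX2}
|D_{x}H(x,0,m)|\le C_{0}.
\end{gather}

\item[(B)] (The flux) $B$ is of class $C^{4}$, with values in $\R^{d}$. For
$|p|\ge1$,
\begin{gather}
\tag{B1}\label{B1}
C_{0}^{-1}m\psi(m)|p|^{\gamma-2}I\le D_{p}B\le C_{0}m\psi(m)|p|^{\gamma-2}I,\\
\tag{B2}\label{B2}
m|B_{m}|,\ \ m|p||D_{p}B_{m}|,\ \ |p|^{2}|D_{pp}^{2}B|\ \le\ C_{0}m\psi(m)|p|^{\gamma-1},\\
\tag{BX1}\label{BX1}
|D_{x}B|,\ \ m|D_{x}B_{m}|,\ \ |p||D_{xp}^{2}B|\ \le\ C_{0}m\psi(m)|p|^{\gamma_{1}-1}.
\end{gather}
Moreover, with no restriction on $p$,
\begin{gather}
\tag{BM}\label{BM}
\jp|B_{mm}|\le C_{0}|H_{m}|,\\
\tag{BX2}\label{BX2}
|D_{x}B(x,0,m)|\le C_{0}m.
\end{gather}

\item[(G)] (The terminal cost) $g\in C^{4}(\Td\times(0,\infty))$, $g_{m}>0$,
and for every $x$
\begin{equation}
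\tag{GX}\label{GX}
\lim_{m\to\infty}g(x,m)=\sup g,\qquad\lim_{m\to0^{+}}g(x,m)=\inf g,
\end{equation}
where the supremum and infimum are taken in both variables and may be infinite.

\item[(E)] (Ellipticity) The strict inequality \eqref{strict} holds, and
\begin{gather}
\tag{E1}\label{E1}
H\to+\infty\quad\text{as }m\to0^{+},\text{ uniformly in }(x,p),\\
\tag{E2}\label{E2}
H-C_{0}\psi(m)|p|^{\gamma}\to-\infty\quad\text{as }m\to\infty,\text{ uniformly in }(x,p),\\
\tag{E3}\label{E3}
4|H_{m}|D_{p}B\ge(1+C_{0}^{-1})(B_{m}-D_{p}H)\otimes(B_{m}-D_{p}H).
\end{gather}
\end{itemize}
Given \eqref{E3}, condition \eqref{strict} is equivalent to $D_{p}B>0$.

\begin{rem}\label{rem:compare}
After enlarging $C_{0}$, the hypotheses of \cite{M23} imply those above. We
have replaced $\gamma_{2}$ by the larger exponent $\gamma_{1}$ and have
imposed the growth conditions on $B$ only for $|p|\ge1$. We have also dropped
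the restriction $\gamma_{2}<2\gamma_{1}-\gamma+2$, the conditions on
$\lim_{m\to\infty}\psi$, $D_{p}H\cdot p$, $D_{p}H_{m}$, $D_{xx}^{2}H$ and
$D_{xx}^{2}B$, and all conditions on $B$ at $m=0$. Two further points deserve
comment.

First, \eqref{strict} is a standing assumption in the introduction of
\cite{M23}, and the continuity argument there uses the resulting uniform
ellipticity. We have written it into (E) because the lower bound for $D_{p}B$
in \cite{M23} vanishes at $p=0$ when $\gamma>2$.

Second, in the arXiv version of \cite{M23} the bounds for $|B_{m}|$ and
$|p||D_{p}B_{m}|$ have the exponents $\gamma_{1}-1$ and $\gamma_{1}-2$. The
latter is evidently a misprint, since integrating that bound from $m=0$ would
contradict \eqref{B1} for large $|p|$. In \eqref{B2} we allow the larger
exponent $\gamma-1$ in both places, as is natural for $B=mD_{p}H$.
\end{rem}

\begin{rem}
Conditions (H), (B) and (E) hold for
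$H=(1+|p|^{2})^{\gamma/2}+V(x)-\log m$ and $B=mD_{p}H$, with $V\in C^{4}(\Td)$,
$\psi\equiv1$ and $\gamma_{1}=0$. If $\gamma\ge2$ and $V$ is not constant, this
example violates $\gamma_{2}<2\gamma_{1}-\gamma+2$. They also hold for the
congestion model $H=m^{-\kappa}(1+\frac{1}{2}|p|^{2})-\log m$,
$B=m^{1-\kappa}p$, with $0<\kappa<2$, $\psi=m^{-\kappa}$ and
$\gamma=\gamma_{1}=2$.
\end{rem}

\section{A priori estimates and classical solutions}

\subsection{The quasilinear equation}

By \eqref{E1}, \eqref{E2} and $H_{m}<0$, the equation $H(x,p,m)=s$ has a unique
root $m=\mm(x,p,s)>0$ for every $(x,p,s)$, and $\mm$ is of class $C^{4}$. We
define, with the derivatives of $H$ and $B$ evaluated at $(x,p,\mm(x,q))$,
\begin{gather*}
\ba(x,q)=\big(B(x,p,\mm(x,q)),\,-\mm(x,q)\big),\qquad
Y=\tfrac{1}{2}(B_{m}+D_{p}H),\qquad Z=\tfrac{1}{2}(B_{m}-D_{p}H),\\
S=|H_{m}|\sym D_{p}B-Z\otimes Z,\qquad
A=(-Y,1)\otimes(-Y,1)+\begin{pmatrix}S&0\\0&0\end{pmatrix},\\
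b=H_{m}\dv_{x}B-B_{m}\cdot D_{x}H.
\end{gather*}
Assumption (E) gives
\begin{equation}\label{Sbound}
0<(1+C_{0})^{-1}|H_{m}|D_{p}B\le S\le|H_{m}|D_{p}B.
\end{equation}

\begin{prop}\label{prop:Q}
A pair $(u,m)\in C^{2}(\QT)\times C^{1}(\QT)$ solves \eqref{emfg} if and only
if $m=\mm(x,Du)$ and
\begin{equation}
\tag{Q}\label{Q}
\begin{cases}
\dv\big(\ba(x,Du)\big)=0 & \text{in }Q_{T},\\
\mm(x,Du)=m_{0} & \text{at }t=0,\\
g(x,\mm(x,Du))=u & \text{at }t=T.
\end{cases}
\end{equation}
Moreover, $|H_{m}|\sym D_{q}\ba=A>0$, and the equation in \eqref{Q} is
equivalent to
\begin{equation}\label{nondiv}
\tr\big(A(x,Du)D^{2}u\big)=b(x,Du).
\end{equation}
\end{prop}

\begin{proof}
The first assertion restates \eqref{emfg}. Implicit differentiation gives
$D_{q}\mm=(D_{p}H,-1)/|H_{m}|$ and $D_{x}\mm=D_{x}H/|H_{m}|$. Hence, for
$(\xi,\tau)\in\R^{d}\times\R$,
\begin{align*}
|H_{m}|\,D_{q}\ba\,(\xi,\tau)\cdot(\xi,\tau)
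&=|H_{m}|D_{p}B\xi\cdot\xi+(\tau-B_{m}\cdot\xi)(\tau-D_{p}H\cdot\xi)\\
&=(\tau-Y\cdot\xi)^{2}+S\xi\cdot\xi,
\end{align*}
which is the quadratic form of $A$ and is positive definite by
\eqref{Sbound}. To obtain \eqref{nondiv}, multiply the identity
$\dv(\ba(x,Du))=\tr(D_{q}\ba\,D^{2}u)+\dv_{x}B+B_{m}\cdot D_{x}\mm$ by
$|H_{m}|$.
\end{proof}

Until Section \ref{sec:exist}, $(u,m)\in C^{3}(\QT)\times C^{2}(\QT)$ is a
solution of \eqref{emfg}, and
\[
K=\max\{1,\|D_{x}u\|_{\infty}\}.
\]

\subsection{Estimates for the solution and its time derivative}

The two lemmas of this subsection follow \cite{M22,M23}.

\begin{lem}\label{lem:u}
We have $|u|\le C$ in $\QT$ and $C^{-1}\le m\le C$ on $\partial Q_{T}$.
\end{lem}

\begin{proof}
By \eqref{HM2} and \eqref{BM}, the $m$-derivatives of $mH_{m}$ and $B_{m}$ are
bounded by $C|H_{m}|$. Integrating from $m=1$, we get
$m|H_{m}|+|B_{m}|\lesssim1+|H|$ at $p=0$. With \eqref{HX2} and \eqref{BX2},
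this shows that $|b|\le C_{1}(1+|u_{t}|)$ wherever $D_{x}u=0$, for some
constant $C_{1}$.

Let $\Lambda=1+2C_{1}+\max_{x}|H(x,0,m_{0}(x))|$, and consider a maximum point
of $u+e^{\Lambda t}$. There $D_{x}u=0$. If $0<t<T$, then
$u_{t}=-\Lambda e^{\Lambda t}$, and \eqref{nondiv} gives the contradiction
\[
0\ge\tr\big(AD^{2}(u+e^{\Lambda t})\big)=b+\Lambda^{2}e^{\Lambda t}
\ge(\Lambda-2C_{1})\Lambda e^{\Lambda t}>0.
\]
If $t=0$, then $H(x,0,m_{0})=u_{t}\le-\Lambda$, which is also impossible. So
$t=T$ and $H(x,0,m)=u_{t}\ge-\Lambda e^{\Lambda T}$. By \eqref{E2}, $m$ is at
most a constant $m^{+}$ at this point, and therefore $u\le g^{+}:=\max_{x}g(x,m^{+})$
there. The same argument at a minimum of $u-e^{\Lambda t}$, with \eqref{E1},
gives constants $m^{-}>0$ and $g^{-}=\min_{x}g(x,m^{-})$. We conclude that
\[
g^{-}-(e^{\Lambda T}-e^{\Lambda t})\le u\le g^{+}+(e^{\Lambda T}-e^{\Lambda t})
\quad\text{in }\QT.
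\]
In particular $g^{-}\le g(x,m(x,T))\le g^{+}$. Since $g_{m}>0$, we have
$\inf g<g^{-}$ and $g^{+}<\sup g$. By \eqref{GX} and the compactness of $\Td$,
$g(\cdot,C^{-1})<g^{-}$ and $g(\cdot,C)>g^{+}$ for some $C$. This bounds
$m(\cdot,T)$, while $m(\cdot,0)=m_{0}$ is given.
\end{proof}

\begin{lem}\label{lem:ut}
We have $|u_{t}|\lesssim K^{\gamma}$ and $|u_{t}|\lesssim\psi(m)K^{\gamma}$ in
$\QT$.
\end{lem}

\begin{proof}
On $\partial Q_{T}$, Lemma \ref{lem:u}, \eqref{H1} and \eqref{H2} show that
$u_{t}=H(x,D_{x}u,m)$ satisfies
\[
-C_{2}\le u_{t}\le C_{2}K^{\gamma}
\]
for some constant $C_{2}$. These bounds extend to $\QT$ by the maximum
principle, because $\dv(D_{q}\ba(x,Du)Du_{t})=0$. By \eqref{E2}, there is a
constant $m_{*}$ such that $H+2C_{2}\le C_{0}\psi(m)|p|^{\gamma}$ for
$m\ge m_{*}$. Where $m\ge m_{*}$, we obtain
$|u_{t}|\le u_{t}+2C_{2}\le C_{0}\psi(m)K^{\gamma}$. Where $m\le m_{*}$, the
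second bound follows from the first, since $\psi(m)\ge\psi(m_{*})$.
\end{proof}

\subsection{An overview of the two-point argument}

Suppose that $K$ is large. The function \eqref{twopoint} then has a positive
maximum, at two points whose distance $r$ is at most $C/K$ and where
$|D_{x}u|\approx K$. We take
\[
\epsilon=K^{\gamma_{1}-\gamma-1/2}.
\]

On the boundary we compare the Hamilton-Jacobi equation at the two points. The
dependence of the data on $x$ causes an error of order $K^{\gamma_{1}}r$. The
change of unknown contributes a positive term of order $K^{\gamma_{1}+1/2}r$,
which is the sign needed at $t=0$. At $t=T$ the opposite sign is needed, and
the monotonicity of $g$ supplies it through a term of order
$K^{\gamma_{1}+1}r$. The value of $\epsilon$ was chosen to separate these three
orders.

In the interior, the natural unit is the size of the matrix $S$, namely
\[
\lambda=m|H_{m}|\,\psi(m)K^{\gamma-2}.
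\]
Indeed, at points where $|D_{x}u|\approx K$ and $|D_{x}u|\ge1$, it follows from
\eqref{B1}, \eqref{Sbound} and \eqref{HM1} that
\begin{equation}\label{lambda}
\lambda I\lesssim S\lesssim\lambda I,\qquad|Z|^{2}\lesssim\lambda,\qquad
\psi(m)^{2}K^{\gamma+\gamma_{1}-2}\lesssim\lambda.
\end{equation}
The concavity of the logarithm produces a term of order $\lambda K^{2}$, and
all other terms are $O(\lambda K^{3/2})$. Since $\lambda$ then cancels, no
interior bound on the density is needed.

\subsection{The gradient estimate}

Given points $(x_{1},t)$ and $(x_{2},t)$ in $\R^{d}\times[0,T]$, we write
$u_{i}$, $m_{i}$, $(p_{i},s_{i})=Du(x_{i},t)$, $\lambda_{i}$, $Y_{i}$, and so
on, for the values at $(x_{i},t)$. We first check that the coefficients at the
two points are close when the gradients are.

\begin{lem}\label{lem:osc}
Let $L\ge1$. Suppose that $|p_{1}|,|p_{2}|\ge K/L\ge1$ and that, for some
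$\rho>0$ and $\delta>0$,
\[
(p_{1},s_{1})=\rho\,(p_{2},s_{2}),\qquad
|x_{1}-x_{2}|+K^{\gamma-\gamma_{1}}|\log\rho|\le\delta.
\]
If $\delta$ is small enough, then
\[
\lambda_{1}\approx\lambda_{2},\qquad
|Y_{1}-Y_{2}|^{2}\lesssim\delta\lambda_{1},\qquad
|S_{1}-S_{2}|^{2}\lesssim\delta\lambda_{1}^{2}.
\]
The threshold for $\delta$ and the constants depend only on $L$ and the data.
\end{lem}

\begin{proof}
By symmetry we may assume that $m_{1}\le m_{2}$. Set $\bpsi=\psi(m_{2})$. The
hypotheses and Lemma \ref{lem:ut} give
\begin{equation}\label{dq}
|p_{1}-p_{2}|\lesssim\delta K^{\gamma_{1}-\gamma+1},\qquad
|s_{1}-s_{2}|\lesssim\delta\bpsi K^{\gamma_{1}},
\end{equation}
and $|p|\approx K$, $|p|\ge1$ on the segment from $p_{1}$ to $p_{2}$.

\textbf{Step 1: the densities.} Let
$G(p)=H(x_{1},p,m_{1})-H(x_{1},p,m_{2})\ge0$. By \eqref{dq}, \eqref{H2} and
\eqref{HX1},
\begin{equation}\label{Gp}
\int_{m_{1}}^{m_{2}}|H_{m}(x_{1},p_{1},m)|\,dm=G(p_{1})
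=s_{1}-s_{2}+H(x_{2},p_{2},m_{2})-H(x_{1},p_{1},m_{2})
\lesssim\delta\bpsi K^{\gamma_{1}}.
\end{equation}
By \eqref{HM1} and the monotonicity of $\psi$, the integral is at least
$c\bpsi K^{\gamma_{1}}\log(m_{2}/m_{1})$. Hence
$\log(m_{2}/m_{1})\lesssim\delta$. Next, by \eqref{B1} and \eqref{B2}, the
function $\chi(m)=\tr D_{p}B(x_{1},p_{1},m)$ satisfies
$\chi\approx m\psi(m)K^{\gamma-2}$ and $m|\chi'|\lesssim\chi$. It follows that
$\psi\approx\bpsi$ on $[m_{1},m_{2}]$.

\textbf{Step 2: the derivatives of $H$ and $B$.} We change one variable at a
time,
\[
(x_{1},p_{1},m_{1})\to(x_{1},p_{1},m_{2})\to(x_{1},p_{2},m_{2})\to(x_{2},p_{2},m_{2}).
\]
Let $\omega$ be the largest value of $|H_{m}|$ at these four points, so that
$\bpsi K^{\gamma_{1}}\lesssim m_{2}\omega$ by \eqref{HM1}. Up to constants,
the increments are bounded as follows.
\[
\renewcommand{\arraystretch}{1.4}
\begin{array}{c|ll|ll|ll}
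 & \multicolumn{2}{c|}{\text{change of }m}
 & \multicolumn{2}{c|}{\text{change of }p}
 & \multicolumn{2}{c}{\text{change of }x}\\ \hline
D_{p}B & \delta m_{2}\bpsi K^{\gamma-2} & \eqref{B2}
 & \delta m_{2}\bpsi K^{\gamma_{1}-2} & \eqref{B2}
 & \delta m_{2}\bpsi K^{\gamma_{1}-2} & \eqref{BX1}\\
B_{m} & \delta\bpsi K^{\gamma_{1}-1} & \eqref{BM}
 & \delta\bpsi K^{\gamma_{1}-1} & \eqref{B2}
 & \delta\bpsi K^{\gamma_{1}-1} & \eqref{BX1}\\
D_{p}H & \sqrt{\delta}\,\bpsi K^{\frac{\gamma+\gamma_{1}}{2}-1} & (*)
 & \delta\bpsi K^{\gamma_{1}-1} & \eqref{H1}
 & \delta\bpsi K^{\gamma_{1}-1} & \eqref{HX1}\\
H_{m} & \delta\omega & \eqref{HM2}
 & \sqrt{\delta}\,\omega & (**)
 & \delta\omega & \eqref{HX1}
\end{array}
\]
Each entry labelled by an assumption is obtained by integrating that
assumption and using \eqref{dq}, \eqref{Gp} and Step 1.

The two starred entries involve $D_{p}H_{m}$, on which we assumed nothing.
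They follow from the interpolation arguments of Glaeser and Landau. In $(*)$
the increment is $|DG(p_{1})|$. By \eqref{H1},
$|D^{2}G|\lesssim\bpsi K^{\gamma-2}$ on the ball $|p-p_{1}|\le|p_{1}|/2$. As
$G\ge0$, Taylor's formula gives
\[
|DG(p_{1})|\le h^{-1}G(p_{1})+Ch\bpsi K^{\gamma-2}
\qquad\text{for }0<h\le|p_{1}|/2.
\]
We use \eqref{Gp} and take
$h=\frac{1}{2}(\delta K^{\gamma_{1}-\gamma})^{1/2}|p_{1}|$. In $(**)$ the
increment is $|F'(m_{2})|$, where $F(m)=H(x_{1},p_{1},m)-H(x_{1},p_{2},m)$. On
$[m_{2},2m_{2}]$ we have
$|F|\lesssim\delta\bpsi K^{\gamma_{1}}\lesssim\delta m_{2}\omega$ by \eqref{H2},
and $|F''|\lesssim\omega/m_{2}$ by \eqref{HM2}. Thus
$|F'(m_{2})|\lesssim\delta m_{2}\omega/h+h\omega/m_{2}$ for $0<h\le m_{2}$, and
we take $h=\sqrt{\delta}\,m_{2}$.

\textbf{Step 3: conclusion.} For small $\delta$, the last row of the table
shows that $|H_{m}|\approx\omega$ at all four points. Therefore
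$\lambda_{1}\approx\lambda_{2}\approx\omega m_{2}\bpsi K^{\gamma-2}$. By the
two middle rows and \eqref{lambda},
\[
|Y_{1}-Y_{2}|^{2}+|Z_{1}-Z_{2}|^{2}
\lesssim\delta\bpsi^{2}K^{\gamma+\gamma_{1}-2}\lesssim\delta\lambda_{1}.
\]
Since $|Z_{i}|^{2}\lesssim\lambda_{1}$, the increment of $Z\otimes Z$ is
$O(\sqrt{\delta}\lambda_{1})$. So is that of $|H_{m}|\sym D_{p}B$, by the first
and last rows and \eqref{B1}. This proves the bound for $S_{1}-S_{2}$.
\end{proof}

We now come to the main estimate.

\begin{lem}\label{lem:grad}
We have $K\le C$.
\end{lem}

\begin{proof}
We assume that $K$ exceeds a large constant, depending only on the data, and
reach a contradiction. Set
\[
\epsilon=K^{\gamma_{1}-\gamma-1/2},\qquad
w=\frac{1-e^{-\epsilon u}}{\epsilon},\qquad
\phi(r)=\tfrac{1}{2}\log(1+Kr).
\]
Since $\epsilon\le K^{-1/2}$, Lemma \ref{lem:u} gives
$\frac{2}{3}\le e^{-\epsilon u}\le\frac{3}{2}$ and $|w|\le C$. Consider
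\[
\Phi(x,y,t)=w(x,t)-w(y,t)-\phi(|x-y|),\qquad
(x,y,t)\in\R^{d}\times\R^{d}\times[0,T].
\]
As $Dw=e^{-\epsilon u}Du$, we have
$\|D_{x}w\|_{\infty}\ge\frac{2}{3}K>\phi'(0)$, so $\Phi$ is positive somewhere.
By periodicity, and because $\phi(r)\to\infty$ as $r\to\infty$, $\Phi$ attains
a positive maximum at a point $(x_{1},x_{2},t_{0})$. Necessarily
$r=|x_{1}-x_{2}|>0$. From $\phi(r)<w_{1}-w_{2}\le C$ and $|D_{x}u|\le K$ we
obtain
\begin{equation}\label{scales}
Kr\lesssim1,\qquad u_{1}-u_{2}\approx Kr,\qquad
\phi'(r)\approx K,\qquad-\phi''(r)\approx K^{2}.
\end{equation}
Let $\eta=(x_{1}-x_{2})/r$ and $\rho=e^{\epsilon(u_{1}-u_{2})}\in(1,\frac{9}{4}]$.
The first order conditions in $x$ and $y$ read
$e^{-\epsilon u_{1}}p_{1}=e^{-\epsilon u_{2}}p_{2}=\phi'(r)\eta$. Hence
\begin{equation}\label{first}
p_{1}=\rho p_{2},\qquad|p_{i}|\approx K,\qquad
\log\rho\approx K^{\gamma_{1}-\gamma+1/2}r.
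\end{equation}
Also, $\Phi_{t}=e^{-\epsilon u_{2}}(\rho^{-1}s_{1}-s_{2})$ at the maximum.

Suppose first that $t_{0}\in\{0,T\}$, so that $m_{1},m_{2}\approx1$ by
Lemma \ref{lem:u}. The Hamilton-Jacobi equation gives
$\rho^{-1}s_{1}-s_{2}=J_{1}+J_{2}+J_{3}$, where
\begin{align*}
J_{1}&=\rho^{-1}H(x_{1},\rho p_{2},m_{1})-H(x_{1},p_{2},m_{1})
=\int_{1}^{\rho}(p\cdot D_{p}H-H)(x_{1},\tau p_{2},m_{1})\,\frac{d\tau}{\tau^{2}},\\
J_{2}&=H(x_{1},p_{2},m_{1})-H(x_{2},p_{2},m_{1}),\\
J_{3}&=H(x_{2},p_{2},m_{1})-H(x_{2},p_{2},m_{2}).
\end{align*}
For $m\approx1$ and large $|p|$, \eqref{H1} shows that
\[
p\cdot D_{p}H-H=-H(x,0,m)+\int_{0}^{1}\tau D_{pp}^{2}H(x,\tau p,m)p\cdot p\,d\tau
\approx|p|^{\gamma}.
\]
Therefore, by \eqref{first}, \eqref{HX1} and \eqref{HM1},
\begin{equation}\label{J}
J_{1}\approx K^{\gamma_{1}+1/2}r,\qquad|J_{2}|\lesssim K^{\gamma_{1}}r,\qquad
|J_{3}|\approx K^{\gamma_{1}}|m_{1}-m_{2}|,
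\end{equation}
and $J_{3}$ has the sign of $m_{2}-m_{1}$.

\textbf{Case 1: $t_{0}=T$.} Here $\Phi_{t}\ge0$. The terminal condition and
\eqref{scales} give
\[
g(x_{1},m_{1})-g(x_{1},m_{2})\ge u_{1}-u_{2}-Cr\gtrsim Kr.
\]
Since $0<g_{m}\le C$ in the relevant range, $m_{1}-m_{2}\gtrsim Kr$, and so
$J_{3}\le-cK^{\gamma_{1}+1}r$. By \eqref{J}, $\Phi_{t}<0$, a contradiction.

\textbf{Case 2: $t_{0}=0$.} Here $\Phi_{t}\le0$. The initial condition gives
$|m_{1}-m_{2}|\lesssim r$, and so $|J_{3}|\lesssim K^{\gamma_{1}}r$. By
\eqref{J}, $\Phi_{t}>0$, a contradiction.

\textbf{Case 3: $0<t_{0}<T$.} Now $\Phi_{t}=0$, that is, $s_{1}=\rho s_{2}$. By
\eqref{scales} and \eqref{first}, Lemma \ref{lem:osc} applies with
$\delta\approx K^{1/2}r\lesssim K^{-1/2}$. Let $W_{i}=D^{2}w(x_{i},t_{0})$.
We estimate $\tr(A_{1}W_{1})-\tr(A_{2}W_{2})$ in two ways.

First we use the equation. By \eqref{nondiv},
$\tr(AD^{2}w)=e^{-\epsilon u}(b-\epsilon ADu\cdot Du)$. At either point,
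(H), (B), Lemma \ref{lem:ut} and \eqref{lambda} give
\begin{align*}
|b|&\lesssim m|H_{m}|\psi(m)K^{\gamma_{1}-1}+\psi(m)^{2}K^{\gamma+\gamma_{1}-1}
\lesssim\lambda K,\\
ADu\cdot Du&=(s-Y\cdot p)^{2}+Sp\cdot p
\lesssim\psi(m)^{2}K^{2\gamma}+\lambda K^{2}
\lesssim\lambda K^{2+\gamma-\gamma_{1}}.
\end{align*}
Recalling the value of $\epsilon$, we obtain
\begin{equation}\label{lower}
|\tr(A_{1}W_{1})|+|\tr(A_{2}W_{2})|\lesssim\lambda_{1}K^{3/2}.
\end{equation}

Next we use $D^{2}\Phi\le0$. For all $\xi_{1},\xi_{2}\in\R^{d}$ and
$\tau\in\R$, it gives
\begin{equation}\label{second}
W_{1}(\xi_{1},\tau)\cdot(\xi_{1},\tau)-W_{2}(\xi_{2},\tau)\cdot(\xi_{2},\tau)
\le\Gamma(\xi_{1}-\xi_{2})\cdot(\xi_{1}-\xi_{2}),
\end{equation}
where
$\Gamma=\phi''(r)\,\eta\otimes\eta+r^{-1}\phi'(r)(I-\eta\otimes\eta)\le r^{-1}\phi'(r)I$.
By \eqref{lambda}, we can choose $\nu\approx\lambda_{1}$ with
$S_{1},S_{2}\ge2\nu I$. Set
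$\sigma_{i}=(S_{i}-\nu\,\eta\otimes\eta)^{1/2}\ge\sqrt{\nu}I$, so that
\[
A_{i}=(-Y_{i},1)\otimes(-Y_{i},1)+\nu\,(\eta,0)\otimes(\eta,0)
+\sum_{j=1}^{d}(\sigma_{i}e_{j},0)\otimes(\sigma_{i}e_{j},0).
\]
We add the inequalities \eqref{second} for the $d+2$ triples
\[
(\xi_{1},\xi_{2},\tau)=(-Y_{1},-Y_{2},1),\quad
(\sqrt{\nu}\,\eta,-\sqrt{\nu}\,\eta,0),\quad
(\sigma_{1}e_{j},\sigma_{2}e_{j},0),\quad1\le j\le d.
\]
The result is
\[
\tr(A_{1}W_{1})-\tr(A_{2}W_{2})\le4\nu\phi''(r)
+\frac{\phi'(r)}{r}\big(|Y_{1}-Y_{2}|^{2}+|\sigma_{1}-\sigma_{2}|^{2}\big).
\]
Since $S_{1}-S_{2}=\sigma_{1}^{2}-\sigma_{2}^{2}$, we have
\[
\tr\big((S_{1}-S_{2})(\sigma_{1}-\sigma_{2})\big)
=\tr\big((\sigma_{1}+\sigma_{2})(\sigma_{1}-\sigma_{2})^{2}\big)
\ge2\sqrt{\nu}\,|\sigma_{1}-\sigma_{2}|^{2},
\]
and hence $|\sigma_{1}-\sigma_{2}|^{2}\le|S_{1}-S_{2}|^{2}/(4\nu)$.
Lemma \ref{lem:osc} and \eqref{scales} now yield
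\[
\tr(A_{1}W_{1})-\tr(A_{2}W_{2})
\le-c\lambda_{1}K^{2}+C\frac{K}{r}\,\delta\lambda_{1}
\le-c\lambda_{1}K^{2}+C\lambda_{1}K^{3/2}.
\]
As $\lambda_{1}>0$, this contradicts \eqref{lower} for large $K$.
\end{proof}

The estimates obtained so far combine into the following.

\begin{thm}\label{thm:apriori}
Under the assumptions of Section \ref{sec:ass}, every solution
$(u,m)\in C^{3}(\QT)\times C^{2}(\QT)$ of \eqref{emfg} satisfies
$\|u\|_{C^{1}(\QT)}\le C$ and $C^{-1}\le m\le C$.
\end{thm}

\begin{proof}
The first bound follows from Lemmas \ref{lem:u}, \ref{lem:ut} and
\ref{lem:grad}. The second holds because $m=\mm(x,Du)$, and $\mm$ is
continuous and positive.
\end{proof}

\subsection{Classical solutions}\label{sec:exist}

We use three standard facts about linear equations. Let $M\in C^{1}(\QT)$ be a
matrix field, not necessarily symmetric, with $M\ge\Lambda^{-1}I$ and
$|M|\le\Lambda$. In the first two facts, $f\in C^{1}(\QT;\R^{d+1})$ and
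$v\in C^{2}(\QT)$ satisfy
\begin{equation}\label{linear}
\dv(MDv+f)=0\ \text{ in }Q_{T},\qquad
(MDv+f)\cdot e_{d+1}=h\ \text{ on }\partial Q_{T},
\end{equation}
and the bounds may depend on $d$, $T$, $\Lambda$ and $\|v\|_{\infty}$.
\begin{itemize}
\item[(L1)] (De Giorgi--Nash) For some $\beta>0$, $\|v\|_{C^{0,\beta}(\QT)}$
is bounded in terms of $\|f\|_{\infty}$ and either a H\"older norm of
$v|_{\partial Q_{T}}$ or $\|h\|_{\infty}$. The exponent depends only on $d$,
$\Lambda$ and, in the first case, the H\"older exponent of the boundary values.
The first case is \cite[Theorem 8.29]{GT}. The second follows from
\cite[Theorem 8.24]{GT}, by subtracting $h(x)e_{d+1}$ from $f$ near each
boundary component and reflecting $v$ evenly.

\item[(L2)] (Schauder) If $j\in\{0,1\}$, $0<\beta<1$ and
$v\in C^{j+1,\beta}(\QT)$, then $\|v\|_{C^{j+1,\beta}(\QT)}$ is bounded in
terms of the $C^{j,\beta}$ norms of $M$, $f$ and $h$. See
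\cite[Chapter 5]{Lieb} for $j=0$ and \cite[Theorem 6.30]{GT} for $j=1$.

\item[(L3)] (Fredholm alternative) Let $M$, $\ell$ and $\ell_{0}$ be of class
$C^{2,\alpha}$, where $\ell$ is a vector field on $\partial Q_{T}$ that is
nowhere tangent to it. If the map
$v\mapsto\big(\dv(MDv),(\ell\cdot Dv+\ell_{0}v)|_{\partial Q_{T}}\big)$ from
$C^{3,\alpha}(\QT)$ to $C^{1,\alpha}(\QT)\times C^{2,\alpha}(\partial Q_{T})$
is injective, then it is an isomorphism. See \cite[Section 6.7]{GT}, and
\cite{ADN} for the additional derivative.
\end{itemize}

\begin{proof}[Proof of Theorem \ref{thm:main}]
\textbf{Uniqueness.} This is the monotonicity argument of \cite{LL,LS}. If
$(u,m)$ and $(\tilde{u},\tilde{m})$ are classical solutions, then \eqref{Q} and
$g_{m}>0$ give
\[
\int_{Q_{T}}\big(\ba(x,Du)-\ba(x,D\tilde{u})\big)\cdot D(u-\tilde{u})
=-\int_{\Td}(m-\tilde{m})(u-\tilde{u})\big|_{t=T}\le0.
\]
Since $D_{q}\ba>0$, we get $Du=D\tilde{u}$. Hence $m=\tilde{m}$, and
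$u=\tilde{u}$ by the terminal condition.

\textbf{The homotopy.} For $\theta\in[0,1]$, let
\[
(H^{\theta},B^{\theta},g^{\theta})
=\theta\,(H,B,g)+(1-\theta)\,(H,B,g)\big|_{x=0},\qquad
m_{0}^{\theta}=\theta m_{0}+1-\theta.
\]
These data satisfy our assumptions with the same $C_{0}$, $\psi$ and
$\overline{C}$, because the inequalities are preserved by convex combinations.
For \eqref{E3}, this is seen by writing it as
\[
(1+C_{0}^{-1})^{1/2}\,|(B_{m}-D_{p}H)\cdot\xi|
\le2\big(|H_{m}|\,D_{p}B\xi\cdot\xi\big)^{1/2},\qquad\xi\in\R^{d},
\]
and using the concavity of the geometric mean. The limits \eqref{GX},
\eqref{E1} and \eqref{E2}, and all bounds for the data on compact sets, are
uniform in $\theta$. So the constant in Theorem \ref{thm:apriori} is
independent of $\theta$.

Let $\Theta$ be the set of $\theta$ for which the corresponding problem
\eqref{Q} has a solution $u\in C^{3,\alpha}(\QT)$. Then $0\in\Theta$, with
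$u=g(0,1)+(t-T)H(0,0,1)$ and $m\equiv1$. We show that $\Theta$ is closed and
open. We omit the superscript $\theta$ and write $M=D_{q}\ba(x,Du)$.

\textbf{$\Theta$ is closed.} By the Arzel\`a--Ascoli theorem, it suffices to
bound the solutions in $C^{3,\alpha}(\QT)$, uniformly in $\theta\in\Theta$. By
Theorem \ref{thm:apriori} and compactness, $M$ is bounded and uniformly
elliptic. For $1\le k\le d$, the function $v=u_{x_{k}}$ solves \eqref{linear}
with $f=\ba_{x_{k}}(x,Du)$ and $h=-m_{x_{k}}$. The boundary conditions give
\[
h=-(m_{0})_{x_{k}}\ \text{ at }t=0,\qquad
h=(g_{x_{k}}-u_{x_{k}})/g_{m}\ \text{ at }t=T,
\]
so $h$ is bounded. Thus (L1) bounds a H\"older norm of $D_{x}u$. As $m$ has
bounded tangential derivatives on $\partial Q_{T}$, it also bounds a H\"older
norm of $u_{t}=H(x,D_{x}u,m)$ there. Since $\dv(MDu_{t})=0$, a second use of
(L1) bounds $Du$ in $C^{0,\beta}(\QT)$ for some $\beta\in(0,\alpha]$.

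Suppose now that $Du$ is bounded in $C^{j,\beta'}$, with $j\in\{0,1\}$ and
$0<\beta'\le\alpha$. Then so are $M$, $f$ and $h$, and (L2) bounds $D_{x}u$ in
$C^{j+1,\beta'}$. The only remaining second derivative of $u$ is $u_{tt}$,
whose coefficient in \eqref{nondiv} is $1$. Hence $Du$ is bounded in
$C^{j+1,\beta'}$. Taking $(j,\beta')=(0,\beta)$, $(0,\alpha)$ and $(1,\alpha)$
in turn, we obtain the $C^{3,\alpha}$ bound for $u$.

\textbf{$\Theta$ is open.} Since the data are $C^{4}$, the operators in
\eqref{Q} define a $C^{1}$ map of $(\theta,u)$ from
$[0,1]\times C^{3,\alpha}(\QT)$ to
$C^{1,\alpha}(\QT)\times C^{2,\alpha}(\partial Q_{T})$. Its derivative in $u$
at a solution has the form in (L3), because $\mm_{s}=1/H_{m}\ne0$ and
$g_{m}>0$. Let $v$ be in the kernel, and set
$n=D_{q}\mm\cdot Dv=-MDv\cdot e_{d+1}$. Then $\dv(MDv)=0$, $n=0$ at $t=0$, and
$g_{m}n=v$ at $t=T$. Integration by parts gives
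\[
\int_{Q_{T}}MDv\cdot Dv+\int_{\Td}\frac{v^{2}}{g_{m}}\Big|_{t=T}=0,
\]
so $v=0$. By (L3) and the implicit function theorem, $\Theta$ is open in
$[0,1]$.

It follows that $1\in\Theta$. By Proposition \ref{prop:Q}, the corresponding
$u$ and $m=\mm(x,Du)\in C^{2,\alpha}(\QT)$ solve \eqref{emfg}.
\end{proof}

\end{document}
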